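# Attaining the Optimal Transport Bound on Adversarial Robustness Takes Range Linear in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhagoji, Cullina and Mittal proved that the least adversarial $0$–$1$ loss for two classes is given by a transport cost, and that some measurable classifier attains it. That classifier may depend on the whole data distribution, whereas the ordinary Bayes classifier depends only on the data at the test point. We strengthen their theorem by determining how much of this dependence can be removed. For perturbations of size $\beta$ in any norm on $\mathbb R^d$, the transport bound is met within a factor $1+\eta$ by a rule that uses only the data, and independent random seeds, within distance $O(\beta d/\eta)$ of the test point. A deterministic rule needs at most a polylogarithmic factor in $d$ more. We prove a matching lower bound $\Omega(\beta d/\eta)$ for every $\ell_p$ norm, and more generally for every unconditional norm. At range $o(\beta d)$, every rule has vanishing robust accuracy on some distribution where a constant classifier has accuracy at least $1/2$. Finally, we find the value of global information. For $p\ge2$ and ranges $\beta\sqrt d\ll r\ll\beta d$, the best factor achievable with $k$ bits of advice tends to exactly $1+2^{-k}$.

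## 1 Introduction

Small changes to a test input can reverse the decision of an accurate classifier. To judge a defense against such changes, one needs to know the least loss that any classifier could have. For two classes, Bhagoji, Cullina and Mittal [1] expressed this loss through optimal transport and showed that it is attained. Later work extended the formula and the existence statement to other models, to more classes and to other losses [2–7].

These results obtain the classifier from a global optimization problem. Without an adversary no such problem is needed, since one compares two densities at the test point. This is why local methods such as kernel rules succeed in ordinary classification. Their robust versions instead start by pruning the entire training set [9, 10]. We therefore ask: *how far from the test point must a classifier look in order to meet the transport bound?*

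We first prove a localized form of the theorem of [1], under no additional hypotheses on the spaces or the adversary. It splits the problem over a family of windows and assembles the solutions into one classifier. For an adversary with budget $\beta$ in a norm on $\mathbb R^d$, this gives loss within a factor $1+\eta$ of the transport bound at range $O(\beta d/\eta)$.

Our main result is that this range is necessary for every $\ell_p$ norm. Given a rule, we use Brouwer's theorem to construct random data on which, at each point, the rule either leans toward the wrong class or is undecided on average. We then prove a variance inequality for random functions with a finite range of dependence. It shows that an undecided rule of short range must place its decision boundary close to almost all of the data.

**Consequences.** Whether two examples can be confused is decided within distance $2\beta$, but resolving these conflicts consistently takes a distance about $d$ times larger. Below that scale, no amount of computation or private randomness improves on a factor of $2$, and a rule can have robust accuracy near zero on a problem where a constant classifier gets $1/2$. For $p\ge2$ and ranges well above $\beta\sqrt d$, the obstacle is only a lack of coordination: each bit of global advice halves the worst-case relative excess loss.

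**Contributions:** i) We localize the attainment statement of [1] on general Polish spaces (Theorem 1). ii) We show that the optimal range is $\Theta(\beta d/\eta)$ for all unconditional norms, and match it deterministically up to a polylogarithm in $d$ (Theorem 2). iii) We give matching bounds on the trade-off between range and global advice (Theorem 3).

## 2 Preliminaries and Notation

| Symbol | Meaning |
|---|---|
| $\mathcal X,\tilde{\mathcal X}$ | Polish spaces of clean and perturbed examples |
| $N(x)\subseteq\tilde{\mathcal X}$ | Perturbations available at $x$ |
| $P=(P_1,P_{-1})$ | A finite Borel measure on $\mathcal X\times\{\pm1\}$, split by label |
| $\mathcal B,\ \beta,\ r$ | Unit ball of a norm, adversarial budget, range of a rule |

We assume that $N$ has nonempty values and a closed graph, and write $N(A)=\bigcup_{x\in A}N(x)$. If $A$ is compact then $N(A)$ is closed, so $N(A)$ is Borel for $\sigma$-compact $A$. For a Borel classifier $h:\tilde{\mathcal X}\to\{\pm1\}$, let
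$$L(P,h)=\sum_{y=\pm1}P_y\{x:N(x)\not\subseteq h^{-1}(y)\},\qquad L^*(P)=\inf_hL(P,h).$$
The sets in this sum are analytic, hence measurable for the completed measures.

Two points *conflict* if their neighborhoods intersect. We call $P$ *balanced* if each class has mass $1/2$. For balanced $P$, let $C(P)$ be the infimum, over couplings of $2P_1$ and $2P_{-1}$, of the probability that the two points do not conflict. Theorem 1 of [1] states that if $N$ is upper hemicontinuous with nonempty closed values, then
$$L^*(P)=\tfrac12\bigl(1-C(P)\bigr),\tag{1}$$
and some classifier attains this value. These hypotheses imply that the graph of $N$ is closed. We use (1) only to identify $L^*$ with the transport bound.

**Definition 1 (Local rule).** Let $\mathcal X=\tilde{\mathcal X}=\mathbb R^d$ and $N(x)=x+\beta\mathcal B$ with $\beta>0$. A *rule* has independent random seeds $U=(U_v)_{v\in V}$, placed on a countable set $V\subset\mathbb R^d$. It assigns to each distribution $P$ a classifier $h_P$, jointly Borel in $U$ and the test point. The rule has *range $r$* if $h_P(\tilde x)$ is determined by $\tilde x$, the restrictions of $P_1,P_{-1}$ to $\tilde x+r\mathcal B$, and the seeds in that ball. It is *deterministic* if $V=\varnothing$.

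Let $K(r)$ be the infimum of the numbers $K$ for which some rule of range $r$ satisfies
$$\mathbb E\,L(P,h_P)\le K\cdot\tfrac12\bigl(1-C(P)\bigr)\quad\text{for all balanced }P.$$
As in [1], the adversary attacks the realized classifier. There are no computational restrictions on a rule. Our upper bounds hold for all class priors, with $L^*(P)$ as the benchmark.

## 3 Local classifiers from optimal transport

**Section roadmap:** We describe an optimal classifier by the examples that it protects. We then choose such examples separately in each window and combine the choices.

### 3.1 Compatible pairs

Call Borel sets $(A_1,A_{-1})$ *compatible* if no point of $A_1$ conflicts with a point of $A_{-1}$. Their *cost* is $\sum_yP_y(\mathcal X\setminus A_y)$. Such pairs correspond to the $\{0,1\}$-valued transport potentials of [1]. We need the following form of the known existence results [1, 3, 4].

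**Lemma 1.** *For every finite $P$, the least cost of a compatible pair is $L^\ast(P)$, and it is attained by a pair of $\sigma$-compact sets.*

Fix one such optimal pair for each finite measure.

### 3.2 Windows

**Definition 2 (Windows).** A *system of windows* is a countable family of upper semicontinuous functions $w_z:\mathcal X\to[0,\infty)$, with locally finite supports and bounded sum $W=\sum_zw_z$, such that
$$\sum_z\min\{w_z(x),w_z(x')\}\ge1\quad\text{whenever $x$ and $x'$ conflict.}$$

Let $(A^z_1,A^z_{-1})$ be the optimal pair for the weighted measure $w_zP$. The weight of the windows that abandon the example $(x,y)$ is
$$p_y(x)=\sum_zw_z(x)\,\mathbf 1[x\notin A^z_y].$$
For $0<s<1$, let $h_s$ equal $1$ on $N(\{p_1<s\})$ and $-1$ elsewhere. Thus $h_s(\tilde x)$ uses $w_zP$ only if $w_z$ is positive at some point that can be perturbed to $\tilde x$.

**Theorem 1.** *For every system of windows and every finite $P$, the classifiers $h_s$ are Borel and*
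$$L^*(P)\le\int_0^1L(P,h_s)\,ds\le\sum_zL^*(w_zP)\le L^*(WP).$$
*If the windows are indicator functions, then $h_s$ does not depend on $s$.*

With the single window $w\equiv1$, all terms are equal and we recover the attainment of (1). With small windows the classifier becomes local, and the price is the overlap $W-1$. Lemma 1 and Theorem 1 are proved in Appendix A.

## 4 Norm-bounded adversaries: Optimal range

**Problem setup:** From now on we work in the setting of Definition 1, and $\|\cdot\|$ is the norm with unit ball $\mathcal B$. The norm enters the lower bound through one parameter.

**Definition 3.** Let $\Pi$ be an origin-centered parallelotope of largest volume in $\mathcal B$. Set
$$\kappa=\Bigl(\frac{\operatorname{vol}\mathcal B}{\operatorname{vol}\Pi}\Bigr)^{1/d},\qquad\gamma=\gamma(r)=\frac{\beta d}{\beta d+35\,\kappa\log_2(8\kappa)\,r}.$$

We show in Section 4.1 that $\kappa\le e$ for all $\ell_p$ norms.

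**Theorem 2.** *For every norm on $\mathbb R^d$, the following hold.*

*(a) For every $r\ge16\beta$,*
$$1+\gamma(r)\le K(r)\le\exp(24\beta d/r).$$

*(b) For every $\eta\in(0,1]$, a deterministic rule of range $O(\beta d\,\eta^{-1}\log^6(2d))$ satisfies $L(P,h_P)\le(1+\eta)L^\ast(P)$ for all $P$. The implied constant is absolute.*

The lower bound rests on two lemmas. The first supplies the factor $d$.

**Lemma 2.** *Choose coordinates in which $\Pi=[-1,1]^d$. Let $R>0$ and let $\lambda$ be the uniform distribution on $\Omega=[0,16\kappa R]^d$. Let $G:\Omega\to[-1,1]$ be a random Lipschitz function such that $G(x)$ and $G(x')$ are uncorrelated whenever $\|x-x'\|>R$. Then*
$$\int\operatorname{Var}G(x)\,d\lambda(x)\le\frac{8\kappa\log_2(8\kappa)\,R}{d}\;\mathbb E\int\|\nabla G\|_1\,d\lambda .$$

The second turns this inequality into a hard instance.

**Lemma 3.** *Let $r\ge16\beta$. There is a parallelotope such that each of its translates $\Omega$ has the following property. For every rule of range $r$, every $m\in(0,1]$ and every $\zeta>0$, there is a measure $Q$ of mass $m$ on $\Omega\times\{\pm1\}$, with piecewise constant densities, such that*
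$$\mathbb E\,L(Q,h_P)\ge\tfrac m2(1+\gamma-\zeta)$$
*for every distribution $P$ that agrees with $Q$ on $\Omega+(r+\beta)\mathcal B$.*

In comparison, one of the two constant classifiers loses at most $m/2$ on $Q$. Both lemmas and part (b) are proved in Appendix B.

*Proof of Theorem 2(a).* **Lower bound.** Take $Q$ from Lemma 3 with $m=1/2$. Complete it to a balanced $P$ by adding one atom of each label, at distance more than $r+2\beta$ from $\Omega$ and from each other. Then $L^*(P)\le1/4$, while the rule loses at least $(1+\gamma-\zeta)/4$. Let $\zeta\to0$.

**Upper bound.** We build windows by ball carving [14, 15]. Take a locally finite, totally ordered set of centers $z$ with bounded radii $\rho_z$. Say that $z$ *captures* $x$ if $\|x-z\|<\rho_z$, and suppose that every point is captured. Define the closed sets
$$D_z=\{x:\|x-z\|\le\rho_z+2\beta\text{ and no center before $z$ captures }x\}.$$
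If $\|x-x'\|\le2\beta$, then both points lie in $D_z$ for the first $z$ that captures either of them. So the indicators of the $D_z$ form a system of windows. Their sum is
$$W(x)=1+\#\{z:\rho_z\le\|x-z\|\le\rho_z+2\beta,\ z\text{ precedes all centers capturing }x\}.\tag{2}$$

Use the centers $\delta\mathbb Z^d$, where $[0,\delta]^d\subseteq\frac\beta2\mathcal B$, with a common radius $\rho>\beta$. By comparing volumes, every $x$ has at least $n_-$ centers at distance less than $\rho$, and at most $n_+$ at distance at most $\rho+2\beta$, where
$$n_-=(\rho-\beta)^d\delta^{-d}\operatorname{vol}\mathcal B,\qquad n_+=(\rho+3\beta)^d\delta^{-d}\operatorname{vol}\mathcal B.\tag{3}$$
Order the centers by independent uniform seeds, breaking ties lexicographically. If $n$ centers capture $x$, any other center precedes all of them with probability $1/(n+1)$. Hence $\mathbb EW(x)\le1+(n_+-n)/(n+1)\le n_+/n_-$. Let $h^*$ be optimal for $P$. The classifier $h_P$ of Theorem 1 then satisfies
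$$\mathbb E\,L(P,h_P)\le\mathbb E\,L(WP,h^*)\le(n_+/n_-)\,L^*(P).$$

The value $h_P(\tilde x)$ involves only windows whose centers are within $\rho+3\beta$ of $\tilde x$. Each $D_z$ lies within $\rho+2\beta$ of $z$ and is determined by the order of the finitely many seeds within $2\rho+2\beta$ of $z$. So the rule is jointly Borel and has range $3\rho+5\beta$. For $\rho=(r-5\beta)/3$,
$$\frac{n_+}{n_-}=\Bigl(1+\frac{12\beta}{r-8\beta}\Bigr)^d\le\exp(24\beta d/r).\qquad\square$$

### 4.1 Special cases

**Unconditional norms:** Suppose that $\mathcal B$ is invariant under sign changes of the coordinates, as every $\ell_p$ ball is. Rescale the coordinates so that $(1,\dots,1)$ maximizes $\prod_i|x_i|$ on $\mathcal B$. Then $[-1,1]^d\subseteq\mathcal B$, and first-order optimality gives $\sum_i|x_i|\le d$ on $\mathcal B$. Therefore $\operatorname{vol}\mathcal B\le(2d)^d/d!\le(2e)^d$. It follows that $\kappa\le e$ and $\gamma\ge\beta d/(\beta d+425r)$, which gives the following.

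**Corollary 1.** *For every unconditional norm, every $\eta\in(0,1/2]$ and every $r\ge16\beta$,*
$$r\ge\frac{48\beta d}{\eta}\ \Longrightarrow\ K(r)\le1+\eta\ \Longrightarrow\ r\ge\frac{\beta d}{850\,\eta}.$$

**Vanishing accuracy:** For these norms, apply Lemma 3 with $m=1$. Every rule of range $r\ge16\beta$ has expected robust accuracy $O(r/(\beta d))$ on some distribution whose features are uniform on a parallelotope. A constant classifier has accuracy at least $1/2$ there, against any budget.

**Other norms:** John's theorem and the Euclidean case give $\kappa\le e\sqrt d$ for every norm. So among ranges $r\ge16\beta$, a factor $1+\eta\le3/2$ always requires $r=\Omega(\beta\sqrt d/(\eta\log(2d)))$. In particular, no rule of finite range attains (1) exactly for all distributions.

## 5 Norm-bounded adversaries: The value of global information

Suppose that an advisor who knows all of $P$ may send the same message, one of $t$ possibilities, to every test point. Formally, let $K_t(r)$ be the infimum of the numbers $K$ for which there are $t$ rules of range $r$ with
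$$\min_{1\le j\le t}\mathbb E\,L(P,h^j_P)\le K\,L^*(P)\quad\text{for all balanced }P.$$
Thus $K_1=K$.

**Theorem 3.** *For every norm and every $r\ge16\beta$, we have $K_t(r)\ge1+\gamma(r)/t$. For the $\ell_p$ norm with $2\le p\le\infty$, if $\varepsilon:=20\beta\sqrt d/r\le1$, then*
$$K_t(r)\le\min\Bigl\{(1+\varepsilon)\Bigl(1+\frac1t\Bigr),\ \ 1+3\varepsilon+\frac{288\,\beta d}{t\,r}\Bigr\}.$$
*The first of these two bounds is achieved by deterministic rules.*

Appendix C contains the proof. For $p\ge2$, fixed $t$ and $\sqrt d\ll r/\beta\ll d$, the bounds meet:
$$K_t(r)\longrightarrow1+1/t .$$
In particular, the limiting factor $2$ in Theorem 2(a) is exact. More generally, if $t\le\sqrt d$ and $r\ge20t\beta\sqrt d$, then
$$K_t(r)-1=\Theta\Bigl(\frac1t\min\Bigl\{1,\frac{\beta d}{r}\Bigr\}\Bigr),$$
with absolute constants. The lower bound also covers a shared random seed with $t$ possible values, because an average is at least a minimum.

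## 6 Related work and Concluding Remarks

**Transport and optimal robust classifiers:** Pydi and Jog [2] also derived (1) for metric adversaries. Existence and structure of optimal classifiers are studied in [3, 4], and the submodularity used in Lemma 1 appears in [4]. Extensions cover many classes [5, 6], general losses [7] and limit laws for empirical versions [8]. These works start from the global problem. To our knowledge, they do not bound the range needed to solve it.

**Nonparametric methods:** Yang et al. [9] introduced adversarial pruning. Bhattacharjee and Chaudhuri [10] proved that suitable local methods are robustly consistent on separated data, and on general data after pruning. Theorem 1 amounts to pruning inside each window. Theorem 2 says how large the windows must be.

**Distributed lower bounds:** On finite data, $L^*$ is a weighted bipartite vertex cover problem. The closest precedent for Lemma 3 is due to Göös and Suomela [11], who showed that near-optimal bipartite vertex cover needs $\Omega(\log n)$ communication rounds. Faour, Fuchs and Kuhn [12] extended this to $\Omega(\eta^{-1}\log n)$. The idea of forcing an algorithm to be undecided comes from [11], where a one-parameter interpolation balances its output on an expander. Embedding such an expander in a normed space with constant distortion takes dimension $n^{\Omega(1)}$ [19], so that route gives only logarithmic dependence on $d$. We balance the output at all locations simultaneously and replace expansion by Lemma 2. Its proof uses the Efron–Stein decomposition [20], with a spectral step in the spirit of Arora, Barak and Steurer [21].

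**Distributed upper bounds:** Our upper bounds adapt established tools. Solving covering problems on low-diameter pieces, and averaging the solutions, appears in [11, 13], building on [14]. The squared-cosine partition of unity in Appendix C is a standard localization device. Theorem 2(b) uses the local rounding method of [17, 18] with Kuhn's defective colorings [16]. We include proofs of the versions that we need.

### 6.1 Concluding remarks

For unconditional norms, we have determined up to absolute constants the range at which the transport bound can be approached. Two gaps remain. We do not know whether deterministic rules need the logarithmic factors in Theorem 2(b). We also do not know whether the linear lower bound holds for norms with unbounded $\kappa$.

## A Proof of Theorem 1

*Proof of Lemma 1.* The examples that a Borel classifier gets robustly right form two coanalytic sets with no conflict between them. These contain Borel sets of the same measure. Conversely, inner regularity lets us shrink a compatible pair to $\sigma$-compact sets at no cost. The classifier equal to $1$ exactly on $N(A_1)$ is then Borel, and its loss is at most the cost. So the infimum of the costs is $L^*(P)$.

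Define the *excess* of a pair as its cost minus $L^*(P)$. If $A$ and $A'$ are compatible pairs, so are
$$(A_1\cup A_1',\,A_{-1}\cap A_{-1}')\quad\text{and}\quad(A_1\cap A_1',\,A_{-1}\cup A_{-1}').$$
These two pairs have the same total cost as $A$ and $A'$. Hence the excess of the first is at most the sum of the excesses of $A$ and $A'$.

Choose pairs $A^n$ of excess at most $2^{-n}$. By induction and continuity of measure, $(\bigcup_{n\ge k}A^n_1,\bigcap_{n\ge k}A^n_{-1})$ has excess at most $2^{1-k}$. Letting $k\to\infty$ gives the compatible pair $(\limsup A^n_1,\liminf A^n_{-1})$, of excess zero. Shrink it to $\sigma$-compact sets. $\square$

*Proof of Theorem 1.* Each point conflicts with itself, so $W\ge1$. Thus $p_1(x)<s<1$ forces $x\in A^z_1$ for some $z$ with $w_z(x)>0$. Consequently
$$\{p_1<s\}=\bigcup_{J\text{ finite, nonempty}}\Bigl(\bigcap_{z\in J}A^z_1\ \cap\ \Bigl\{\sum_{z\notin J}w_z<s\Bigr\}\Bigr).$$
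The last set in each term is open. So $\{p_1<s\}$ is $\sigma$-compact, and $h_s$ is Borel.

If $x$ and $x'$ conflict, then for each $z$ we have $x\notin A_1^z$ or $x'\notin A_{-1}^z$. Definition 2 gives
$$p_1(x)+p_{-1}(x')\ge1.\tag{4}$$
An adversarial error of $h_s$ at $(x,1)$ implies $p_1(x)\ge s$. An error at $(x',-1)$ implies that $x'$ conflicts with a point of $\{p_1<s\}$, so $p_{-1}(x')>1-s$. Integrating over $s$, we get for every finite measure $Q$
$$L^*(Q)\le\int_0^1L(Q,h_s)\,ds\le\sum_y\int p_y\,dQ_y.\tag{5}$$
The integrand is measurable because it is a sum of two monotone functions of $s$. Moreover, for every Borel $h$,
$$\sum_y\int p_y\,dP_y=\sum_zL^*(w_zP)\le\sum_zL(w_zP,h)=L(WP,h).\tag{6}$$
Together, (5) and (6) prove the inequalities. For indicator windows $p_1$ is an integer, so $\{p_1<s\}=\{p_1=0\}$. $\square$

## B Full Proof of Theorem 2

Throughout this appendix we rescale so that $\beta=1$.

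### B.1 Proof of Lemma 2

Put $\ell=16\kappa R$ and $g=G-\mathbb EG$. For each realization, let $g=\sum_{J\subseteq[d]}g_J$ be the Efron–Stein decomposition in $L^2(\lambda)$. We use three standard identities [20]:
$$\|g\|_2^2=\sum_J\|g_J\|_2^2,\qquad\sum_i\int\operatorname{Var}_i(g)\,d\lambda=\sum_J|J|\,\|g_J\|_2^2,\qquad\mathbb E_{X,X'}\,g(X)g(X')=\sum_J\tau^{|J|}\|g_J\|_2^2.$$
Here $\operatorname{Var}_i$ is the variance in coordinate $i$ with the others fixed. The point $X$ has law $\lambda$, and $X'$ is obtained by independently keeping each coordinate with probability $\tau$ and resampling it otherwise.

Write $a_J=\mathbb E\|g_J\|_2^2$, $\sigma^2=\sum_Ja_J$ and $I=\sum_J|J|a_J$. The quantity to be bounded is $\sigma^2$, which we may assume is positive.

**Upper bound on $I$.** Since $\operatorname{Var}_i$ is a nonnegative quadratic form, subtracting $\mathbb EG$ can only decrease its expectation. A function on $[0,\ell]$ with oscillation $o\le2$ has variance at most $o^2/4\le o/2$, and $o$ is at most the integral of its absolute derivative. Therefore
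$$I\le\sum_i\mathbb E\int\operatorname{Var}_i(G)\,d\lambda\le\frac\ell2\,\mathbb E\int\|\nabla G\|_1\,d\lambda.\tag{7}$$

**Lower bound on $I$.** Take $\tau=1/(8\kappa)$. We claim that for every $x\in\Omega$,
$$\Pr\bigl[\|X'-X\|\le R\mid X=x\bigr]\le2^{-d}.\tag{8}$$
Let $Z$ be independent and uniform on $[-R,R]^d\subseteq R\mathcal B$. Given $X=x$, the coordinates of $X'-x+Z$ are independent. Each has density at most
$$\frac{\tau}{2R}+\frac1\ell=\frac1{8\kappa R}.$$
The event in (8) implies $X'-x+Z\in2R\mathcal B$, and this set has volume $(4\kappa R)^d$. This proves (8).

Let $v(x)=\operatorname{Var}G(x)$. By hypothesis,
$$\operatorname{Cov}(G(x),G(x'))\le\tfrac12\bigl(v(x)+v(x')\bigr)\,\mathbf 1[\|x-x'\|\le R].$$
The pair $(X,X')$ is exchangeable, so averaging and using (8) gives $\sum_J\tau^{|J|}a_J\le2^{-d}\sigma^2$. Jensen's inequality for the weights $a_J/\sigma^2$ now yields $\tau^{I/\sigma^2}\le2^{-d}$. Equivalently, $\sigma^2\le I\log_2(8\kappa)/d$. Combine this with (7). $\square$

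### B.2 Proof of Lemma 3

Use the coordinates of Lemma 2, so that $\|\cdot\|\le\|\cdot\|_\infty$. Let $R=2r+3\le35r/16$. Let $\Omega$ be any translate of $[0,16\kappa R]^d$, with uniform distribution $\lambda$. Put $H=35\kappa\log_2(8\kappa)r/d$, so that $\gamma(1+H)=1$. Write $\operatorname{clip}$ for truncation to $[-1,1]$.

**Random data.** Divide $\Omega$ into cubes $\Omega_1,\dots,\Omega_k$ of side $\delta\le1$, with centers $x_j$. Fix $\theta\in[-1,1]^k$ and an integer $n$. Independently for each $j$, and independently of the seeds, let $b_j$ be the average of $n$ independent signs of mean $\theta_j$. Set $b(x)=b_j$ on $\Omega_j$, and define
$$dQ^b_y=\tfrac m2(1+y\gamma b)\,d\lambda .$$
Run the rule on any distribution that agrees with $Q^b$ on $\Omega+(r+1)\mathcal B$. On $\Omega+\mathcal B$, its output $h$ depends only on $b$ and the seeds. Expectations below are over both.

**Lipschitz functions from the classifier.** For $x\in\Omega$, define
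$$u(x)=h(x)\min\bigl\{1,\operatorname{dist}_\infty\bigl(x,\{h\ne h(x)\}\bigr)\bigr\},\qquad G=\operatorname{clip}(2u),\qquad\varphi=2u-G.$$
The function $u$ is $1$-Lipschitz for $\ell_\infty$. For two points with the same prediction this is clear. For opposite predictions, the segment between them contains a point in the closure of both decision regions, which gives the same bound. Hence $G$ and $\varphi$ are $2$-Lipschitz with values in $[-1,1]$. Also $G=\operatorname{sgn}\varphi$ wherever $\varphi\ne0$. These functions are universally measurable in the seeds, because the sublevel sets of the distances are projections of Borel sets.

The value $u(x)$ depends only on the seeds in $x+(r+1)\mathcal B$ and on the $b_j$ whose cubes meet that ball. So $G(x)$ and $G(x')$ are independent when $\|x-x'\|>R$.

Let $\xi=1-\mathbb E\int|\varphi|\,d\lambda$. If $(x,y)$ is robustly classified, then $\varphi(x)=y$. Its loss is therefore always at least $1-(y\varphi(x))_+$. Summing over the labels gives
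$$\frac2m\,\mathbb EL(Q^b,h)\ge1+\xi-\gamma\,\mathbb E\int b\varphi\,d\lambda.\tag{9}$$

**An undecided rule has a large boundary.** Almost everywhere, $\|\nabla G\|_1\le2$, and $\nabla G=0$ on $\{|G|=1\}$. Outside that set $\varphi=0$. Thus $\mathbb E\int\|\nabla G\|_1\,d\lambda\le2\xi$, and Lemma 2 gives $\int\operatorname{Var}G\,d\lambda\le H\xi$.

Since $(1-c)^2+(1+c)^2\ge2$ for all $c$, at each point we have
$$\operatorname{Var}G\ge2\min\{\Pr[G=1],\Pr[G=-1]\}\ge2\min\{\mathbb E\varphi_+,\mathbb E\varphi_-\}=\mathbb E|\varphi|-|\mathbb E\varphi|.$$
Integrating, we obtain for every $\theta$
$$\int|\mathbb E\varphi|\,d\lambda\ge1-(1+H)\xi.\tag{10}$$

**Choosing the data to oppose the rule.** Let $f_j(\theta)=\mathbb E\varphi(x_j)$. The vector $b$ takes finitely many values, with probabilities that are polynomial in $\theta$. So $f_j$ is continuous, whatever the rule is. By Brouwer's theorem, the map
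$$\theta\mapsto\bigl(\operatorname{clip}(\theta_j-f_j(\theta))\bigr)_{j\le k}$$
has a fixed point in $[-1,1]^k$. At this point $f_j>0$ forces $\theta_j=-1$, and $f_j<0$ forces $\theta_j=1$. Hence $\theta_jf_j=-|f_j|$ for all $j$.

For $x\in\Omega_j$ we have $|\mathbb E\varphi(x)-f_j|\le2\delta$, and $\mathbb E|b_j-\theta_j|\le n^{-1/2}$. Therefore
$$\mathbb E[b(x)\varphi(x)]\le-|\mathbb E\varphi(x)|+4\delta+n^{-1/2}.$$
Choose $\delta$ and $n$ at the outset so that $4\delta+n^{-1/2}\le\zeta$. Then (9) and (10) give
$$\frac2m\,\mathbb EL(Q^b,h)\ge1+\xi+\gamma\bigl(1-(1+H)\xi\bigr)-\zeta=1+\gamma-\zeta .$$
Some value of $b$ satisfies this bound with the expectation taken over the seeds alone. Take $Q=Q^b$ for that value. $\square$

### B.3 A deterministic rule

We prove Theorem 2(b) by choosing the order and the radii in (2) from the data. Set $n=\lceil131/\eta\rceil$, $\Delta=3n$ and $\rho=20d\Delta$. Write $|\nu|$ for the mass of a measure $\nu$.

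**Step 1: Locating the loss.** On the lattice used in (3), the functions $\mathbf 1[\|x-z\|\le\rho+2]/n_-$ form a system of windows. Their sum is at most $n_+/n_-\le e^{4d/(\rho-1)}\le1+1/n$. Let $p_y$ be the resulting functions and let $\mu=\sum_yp_yP_y$. The restriction of $\mu$ to any set is determined by $P$ within distance $O(\rho)$ of that set. By (6) and (5),
$$|\mu|\le(1+1/n)L^*(P),\qquad L^*(WP)\le\int W\,d\mu\tag{11}$$
for every bounded Borel $W\ge0$. It remains to carve so that $\int(W-1)\,d\mu$ is small.

**Step 2: A sparse set of centers.** We fix a set $S$ of centers, independent of $P$. Write
$$I(x)=\{z\in S:\|x-z\|<\rho\},\qquad O(x)=\{z\in S:\|x-z\|\le\rho+\Delta\}.$$
We require $\frac34M\le|I(x)|\le|O(x)|\le\frac54M$ for all $x$, where $M\ge32$ is a power of two of order $d\log(2d)$.

To obtain $S$, use an Auerbach basis to choose coordinates with $[-1,1]^d\subseteq\mathcal B\subseteq[-d,d]^d$. Take a Poisson process on the torus of side $100d^2\Delta$, with mean $M$ in a ball of radius $\rho$, and extend it periodically. Every point is within $\Delta/2$ of the grid $\Delta\mathbb Z^d$, which has $(100d^2)^d$ points on the torus. Balls of radii $\rho-\Delta$ and $\rho+2\Delta$ have mean counts at least $0.95M$ and at most $1.11M$, respectively. Chernoff bounds and a union bound over the grid give the requirement with positive probability, once $M$ is a large enough multiple of $d\log(2d)$.

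Color each center by its image in the torus. There are $\exp(O(d\log(2d)))$ colors, and distinct centers of the same color are more than $2\rho$ apart.

The rest of the construction proceeds in *rounds*. In one round, each center reads $\mu$ and the states of the other centers within distance $2(\rho+\Delta)$.

**Step 3: Reducing the number of colors.** Let $k=\log_2(M/16)$. Suppose that pairs of centers at distance at most $2\rho$ carry symmetric, summable weights $J_{zz'}\ge0$. We claim that two rounds produce a coloring with $O(\log^4(2d))$ colors in which pairs of distinct centers of equal color carry at most a fraction $1/(32k)$ of the total weight.

Given $\chi$ colors, let $b=\lceil\log_2\chi\rceil$ and choose a prime $q\in[64kb,128kb]$. Encode the colors as distinct polynomials of degree less than $b$ over $\mathbb F_q$, and let $f_z$ be the polynomial of $z$. Center $z$ picks $a\in\mathbb F_q$ to minimize its total weight to differently colored centers $z'$ with $f_z(a)=f_{z'}(a)$. Its new color is $(a,f_z(a))$.

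Distinct polynomials agree at fewer than $b$ points. By averaging over $a$, the newly monochromatic pairs carry at most a fraction $b/q\le1/(64k)$ of the weight. One application leaves polynomially many colors in $d$, and a second leaves $O(\log^4(2d))$. This proves the claim.

**Step 4: Covering half of a measure.** Let $\nu$ be a finite measure that the centers can read locally. In $O(\log^5(2d))$ rounds we select $Z\subseteq S$ such that
$$\nu\{x:Z\cap I(x)=\varnothing\}\le\tfrac12|\nu|,\qquad\int\bigl|Z\cap(O(x)\setminus I(x))\bigr|\,d\nu\le32|\nu|.\tag{12}$$
For weights $\omega_z$ on the centers, let $a(x)$ be their sum over $I(x)$ and $c(x)$ their sum over $O(x)\setminus I(x)$. Define
$$\Psi(\omega)=\int\Bigl[\Bigl(1-\frac a{16}\Bigr)^2+\frac c{64}\Bigr]d\nu .$$
Start with $\omega_z=16/M$, so that $\Psi\le(\frac1{16}+\frac18)|\nu|\le\frac14|\nu|$.

When all weights lie in $\{0,s\}$, we replace $\omega_z$ by $(1+\sigma_z)\omega_z$ for signs $\sigma_z$ chosen below. The change in $\Psi$ has the form
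$$\sum_z\sigma_zl_z+\sum_{z,z'}\sigma_z\sigma_{z'}J_{zz'},\qquad J_{zz'}=\frac{\omega_z\omega_{z'}}{256}\,\nu\{x:z,z'\in I(x)\}.$$
All coefficients can be computed in one round. The sums converge absolutely because $|O(x)|$ is bounded.

Compute the coloring of Step 3 for $J$, and process its colors one round at a time. Center $z$ chooses its sign so that
$$\sigma_z\Bigl(l_z+2\sum_{z'\text{ of earlier color}}\sigma_{z'}J_{zz'}\Bigr)\le0 .$$
The increase in $\Psi$ is then at most the contribution of the diagonal and monochromatic terms, which is at most
$$\frac s{16}\int\frac a{16}\,d\nu+\frac1{32k}\int\Bigl(\frac a{16}\Bigr)^2d\nu .$$
As long as $\Psi\le|\nu|$, we have $\|a/16\|_{L^2(\nu)}\le2|\nu|^{1/2}$, so this increase is at most $(\frac s8+\frac1{8k})|\nu|$.

After $k$ steps all weights lie in $\{0,1\}$, and the values of $s$ used sum to less than $1$. By induction, $\Psi\le\frac12|\nu|$ throughout. The set $Z=\{z:\omega_z=1\}$ therefore satisfies (12).

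**Step 5: The order.** Put $\nu_1=\mu$ and $T=\log_2M$. For $j=1,\dots,T$, apply Step 4 to $\nu_j$ to get $Z_j$, and let $\nu_{j+1}$ be the restriction of $\nu_j$ to $\{x:Z_j\cap I(x)=\varnothing\}$. Set $Z_{T+1}=S$. Order the centers by the first $j$ for which they lie in $Z_j$, breaking ties lexicographically.

Let $E(x)$ be the set of centers in $O(x)\setminus I(x)$ that precede all of $I(x)$. If $z\in E(x)$ is first selected at stage $j$, then $x$ has not been removed before that stage. Hence (12) gives
$$\int|E(x)|\,d\mu\le\sum_{j=1}^T32\cdot2^{1-j}|\mu|+\frac M2\,2^{-T}|\mu|\le65|\mu| .$$

**Step 6: The radii.** Each center $z$ picks $\rho_z\in\{\rho,\rho+3,\dots,\rho+3(n-1)\}$ to minimize
$$\mu\{x:z\in E(x),\ \rho_z\le\|x-z\|\le\rho_z+2\}.$$
The $n$ candidate shells are disjoint, and every center counted in (2) belongs to $E(x)$. So $\int(W-1)\,d\mu\le65|\mu|/n$. By Theorem 1 and (11), the classifier built from these windows satisfies
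$$L(P,h_P)\le(1+65/n)(1+1/n)L^*(P)\le(1+\eta)L^*(P).$$
We break all remaining ties in a fixed way. There are $O(\log^6(2d))$ rounds. Each of them, as well as Step 1 and the final assembly, adds $O(\rho)=O(d/\eta)$ to the range. $\square$

## C Proof of Theorem 3

**Lower bound.** Given $t$ rules, take $t$ translates of the parallelotope in Lemma 3. On the $j$th, place a measure $Q^j$ of mass $1/(2t)$ that is hard for rule $j$, with $\zeta<\gamma$. Add two atoms to obtain a balanced $P$, keeping all pieces at mutual distance greater than $r+2\beta$.

There are no conflicts between pieces, so $L^*(P)=\sum_jL^*(Q^j)$. Each term is at most $1/(4t)$, so $L^*(P)\le1/4$. For every $j$,
$$\mathbb EL(P,h_P^j)\ge\sum_{i\ne j}L^*(Q^i)+\frac{1+\gamma-\zeta}{4t}\ge L^*(P)+\frac{\gamma-\zeta}{4t}.$$
Letting $\zeta\to0$ gives $K_t(r)\ge1+\gamma/t$.

**Smooth windows.** Now take the $\ell_p$ norm with $p\ge2$, and put $a=rd^{-1/p}/3$. For $k\in\mathbb Z$, let $u_k(x)=\cos(\pi(x-ka)/(2a))$ when $|x-ka|\le a$, and $u_k(x)=0$ otherwise. The curve $x\mapsto(u_k(x))_k$ lies on the unit sphere of $\ell_2$ and has speed $\pi/(2a)$.

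For $z\in\mathbb Z^d$, put $\psi_z(x)=\prod_iu_{z_i}(x_i)$. The vector $\psi(x)$ has unit length. Off the grid hyperplanes, its partial derivatives are orthogonal and have length $\pi/(2a)$. So $\psi$ is $\pi/(2a)$-Lipschitz for the Euclidean norm. Conflicting points satisfy $\|x-x'\|_2\le2\beta d^{1/2-1/p}$, and Cauchy–Schwarz gives
$$\sum_z\min\{\psi_z(x)^2,\psi_z(x')^2\}\ge1-\|\psi(x)-\psi(x')\|_2\ge1-\frac{3\pi\beta\sqrt d}{r}\ge1-\frac\varepsilon2\ge\frac1{1+\varepsilon}.$$
Thus $w_z=(1+\varepsilon)\psi_z^2$ is a system of windows with sum $1+\varepsilon$. Each is supported in a ball of radius $r/3$, so the classifiers $h_s$ have range at most $\beta+2r/3\le r$. By (6), the associated functions $p_y$ satisfy
$$\sum_y\int p_y\,dP_y\le(1+\varepsilon)L^*(P).\tag{13}$$

**First upper bound.** Use the deterministic rules $h_{j/(t+1)}$ for $j=1,\dots,t$. By the error conditions following (4), at most $(t+1)p_y(x)$ of them err at $(x,y)$. By (13), their average loss is at most $(1+1/t)(1+\varepsilon)L^*(P)$. The same bound holds for the smallest loss.

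**Second upper bound.** Let $F(s)=P_1\{p_1\ge s\}+P_{-1}\{p_{-1}\ge1-s\}$. By (4), this is the cost of a compatible pair, so $F(s)\ge L^*(P)$. By (13), $\int_0^1F\le(1+\varepsilon)L^*(P)$. Hence
$$3\int_{1/3}^{2/3}F(s)\,ds\le(1+3\varepsilon)L^*(P).\tag{14}$$

Take the random sets $D_z$ from the proof of Theorem 2(a). A given point lies in more than one of them with probability at most $\min\{1,e^{24\beta d/r}-1\}\le48\beta d/r$.

Split $(1/3,2/3)$ into $t$ open intervals $T_j$ of equal length. In rule $j$, each center draws a further independent seed $s_z$, uniform in $T_j$. Keep $(x,1)$ if $p_1(x)<s_z$ for all $z$ with $x\in D_z$. Keep $(x,-1)$ if $p_{-1}(x)<1-s_z$ for all such $z$. Conflicting points share a set $D_z$, so by (4) the kept sets $(A_1,A_{-1})$ are compatible. Predict $1$ exactly on $N(A_1)$. This rule has range at most $r$.

To check measurability, write $A_1$ as the union, over rational $q\in(0,1)$, of the $\sigma$-compact sets $\{p_1<q\}\setminus\bigcup_{z:s_z\le q}D_z$. In a bounded region, each of these depends on the seeds through finitely many comparisons. So the rule is jointly Borel.

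Suppose first that each $x$ consulted only the first center that captures it. Averaged over $j$, the expected discarded mass would be the left side of (14). The other centers can change the decision only if $x$ lies in several sets $D_z$ and $p_1(x)$, respectively $1-p_{-1}(x)$, lies in $T_j$. The latter holds for at most one $j$ and forces $p_y(x)\ge1/3$. By (13), such examples have mass at most $3(1+\varepsilon)L^*(P)\le6L^*(P)$. Therefore
$$\min_j\mathbb EL(P,h^j_P)\le\frac1t\sum_{j=1}^t\mathbb EL(P,h^j_P)\le\Bigl(1+3\varepsilon+\frac{288\,\beta d}{t\,r}\Bigr)L^*(P).\qquad\square$$
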